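\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\hilbert}{\mathcal{H}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\rhoq}{\rho_{\mathrm{q}}}
\newcommand{\rhow}{\rho_{\mathrm{wc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\re}{Re}

\title{\bf Exact Linear Convergence Rates for Douglas-Rachford Splitting
and ADMM with Curvature Bounds on Both Functions}
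\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Douglas-Rachford splitting and the alternating direction method of
multipliers (ADMM) minimize a sum of two functions. Their exact
worst-case linear rate is known when one function is both strongly
convex and smooth and the other is merely convex. In this paper, each
function has its own lower and upper curvature bound. We show that the
exact rate is the largest of the rates on four scalar quadratic problems
whenever that number lies between an explicit threshold and one. For
convex functions and the standard relaxation parameter, the threshold is
at most $2/3$. The exact rate can be strictly smaller than the best
one-step contraction factor, and the resulting gap in iteration count is
unbounded if one function may be weakly convex. We obtain optimal
algorithm parameters in closed form, and exact rates for ADMM without a
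rank condition. A threshold is necessary in general. It disappears for
relaxation parameters up to one if the first proximal operator is
semidifferentiable.
\end{abstract}

\section{Introduction}

Douglas-Rachford splitting minimizes $f+g$ by evaluating the proximal
operators of $f$ and $g$ in turn. It originates in numerical schemes for
the heat equation \cite{DR,PR}, and Lions and Mercier \cite{LM} extended
it to monotone inclusions. Running it on a Fenchel dual problem gives
ADMM \cite{Gabay,EB}, so rate results for one method carry over to the
other. The algorithm has a step size $\gamma$ and a relaxation parameter
$\alpha$, with $\alpha=1/2$ in the standard version.

If $f$ is $\sigma$-strongly convex and $\beta$-smooth and $g$ is convex,
Giselsson and Boyd \cite{GB} proved linear convergence with rate
\begin{align}
|1-\alpha|+\alpha\delta,\qquad
\delta=\max\left(\tfrac{1-\gamma\sigma}{1+\gamma\sigma},
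\tfrac{\gamma\beta-1}{\gamma\beta+1}\right).
\label{eq:old}
\end{align}
The main theorem of \cite{G15} shows that \eqref{eq:old} is attained for
a range of parameters, and \cite[Theorem~3]{GB} extends this to all
feasible parameters. That problem class is therefore settled.

Less is known when $g$ also carries regularity. For one $\sigma$-strongly
convex and one $\beta$-smooth function, linear rates appear in
\cite{DY,G17}. The optimized rate in \cite[Theorem~5.6]{G17} is
$1/(1+\sqrt{\sigma/\beta})$, which is still the reference value for this
algorithm in the recent comparison \cite[Table~3]{BRT}. Ryu, Taylor,
Bergeling, and Giselsson \cite[Theorem~4.1]{RTBG} found the exact
one-step contraction factor in the corresponding monotone operator
setting. Sums of a strongly and a weakly convex function are treated in
\cite{GHY,DP}. In \cite{BR,BRT}, regularity of both functions is
exploited by modifying the iteration. The optimal rates there are tight
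and can be better than those of the classical algorithm, but they do not
tell how fast the classical algorithm converges. Neither does a tight
one-step factor, since a worst-case step need not be repeatable.

In this paper, we determine the exact worst-case rate of the classical
algorithm when $f$ has curvature in $[\sigma_f,\beta_f]$ and $g$ has
curvature in $[\sigma_g,\beta_g]$. Our main result,
Theorem~\ref{thm:main}, states that the rate is
\begin{align}
\rhoq=\max_{\lambda\in\{\sigma_f,\beta_f\},\ \mu\in\{\sigma_g,\beta_g\}}
\left|1-\alpha+\alpha\,\frac{1-\gamma\lambda}{1+\gamma\lambda}\,
\frac{1-\gamma\mu}{1+\gamma\mu}\right|
\label{eq:rq}
\end{align}
whenever $\rho_0\leq\rhoq<1$, for an explicit threshold $\rho_0$. For
convex functions and $\alpha\leq1$ we have $\rho_0\leq1-2\alpha/3$. The
tightness theorems of \cite{G15,GB} are the case $\sigma_g=0$,
$\beta_g=\infty$. If strong convexity and smoothness belong to different
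functions and $\beta/\sigma\geq4$, we get the exact rate for all
$\gamma$ and $\alpha$. Its optimal value is
$1/(1+2\sqrt{\sigma/\beta})$, which no one-step factor attains. With a
weakly convex term, we exhibit classes that need order $\epsilon^{-1}$
iterations per digit of accuracy, while the best tuned one-step factor
certifies no fewer than order $\epsilon^{-4/3}$. We also show that
\eqref{eq:rq} can fail below the threshold. In that regime we bound the
worst-case rate but do not determine it.

The upper bound comes from a Lyapunov function that contains function
values and couples consecutive iterates. The general technique is known
from Zames-Falb multipliers \cite{ZF,LRP} and automated Lyapunov
analysis \cite{UBTG}. What is new is an explicit function of this kind
that matches the lower bound.

\section{Notation}

The space $\hilbert$ is a real Hilbert space and $\id$ is its identity
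operator. We write $\Gamma_0(\hilbert)$ for the proper, closed, convex
functions on $\hilbert$, $h^*$ for the conjugate of $h$, and
$\iota_{\{0\}}$ for the indicator function of the origin. In planar
examples, $\reals^2$ is identified with $\mathbf{C}$, so that
$\ip{x}{y}=\re(\bar xy)$. We use $1/\infty=0$, $1/0=\infty$, and
\[
\psi(t)=\frac{1-t}{1+t},\qquad \psi(\infty)=-1.
\]
The function $\psi$ is decreasing on $(-1,\infty]$ and satisfies
\begin{align}
1-\psi(x)\psi(y)=\frac{2(x+y)}{(1+x)(1+y)}.
\label{eq:psi}
\end{align}

\section{Preliminaries}

This section introduces the function classes and the algorithm, and
collects the standard facts that we need.

\begin{defin}[Curvature classes]
Let $\sigma\in\reals$ and $\sigma\leq\beta\leq\infty$. A function $f$
belongs to $\F_{\sigma,\beta}$ if
$f-\frac\sigma2\|\cdot\|^2\in\Gamma_0(\hilbert)$ and, when
$\beta<\infty$, $f$ is differentiable on $\hilbert$ with
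$\frac\beta2\|\cdot\|^2-f$ convex. For real $a\leq b$, we let
$\G[a,b]=\{\nabla\phi:\phi\in\F_{a,b}\}$.
\end{defin}

\begin{defin}[Proximal and reflected proximal operators]
For $f\in\F_{\sigma,\beta}$ and $\gamma>0$ with $1+\gamma\sigma>0$,
\[
\prox_{\gamma f}(z)=\argmin_x\{\gamma f(x)+\tfrac12\|x-z\|^2\},\qquad
R_{\gamma f}=2\prox_{\gamma f}-\id.
\]
\end{defin}

The next proposition is classical, see \cite{Moreau} and
\cite[Theorem~18.15]{BC}.

\begin{prp}\label{prp:facts}~
\begin{enumerate}[(i)]
\item For $0<m<\infty$ and $m\leq M\leq\infty$, conjugation is a
bijection between $\F_{m,M}$ and $\F_{1/M,1/m}$.
\item $\G[0,1]=\{\prox_h:h\in\Gamma_0(\hilbert)\}$. Moreover,
$p=\prox_h(p+q)$, $q\in\partial h(p)$, $p\in\partial h^*(q)$, and
$h(p)+h^*(q)=\ip pq$ are equivalent.
\item Every $S\in\G[a,b]$ is $\max(|a|,|b|)$-Lipschitz. If $y=x-x'$ and
$v=Sx-Sx'$, then $\ip{by-v}{v-ay}\geq0$.
\end{enumerate}
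\end{prp}

By definition, $\G[a,b]$ is unchanged by translations of arguments and
values, by orthogonal changes of variables, and by
$S\mapsto t^{-1}S(t\,\cdot)$ with $t\neq0$. Adding or scaling operators
adds or scales the corresponding intervals. The following observation
underlies the analysis in \cite{GB}.

\begin{prp}\label{prp:refl}
If $\gamma>0$ and $1+\gamma\sigma>0$, then
$\{R_{\gamma f}:f\in\F_{\sigma,\beta}\}
=\G[\psi(\gamma\beta),\psi(\gamma\sigma)]$.
\end{prp}
\begin{pf}
The function $f_\gamma=\gamma f+\frac12\|\cdot\|^2$ ranges over
$\F_{1+\gamma\sigma,1+\gamma\beta}$, and
$R_{\gamma f}=2\nabla f_\gamma^*-\id$. Apply
Proposition~\ref{prp:facts}(i) and $\psi(t)=2/(1+t)-1$.
\end{pf}

\begin{alg}[Generalized Douglas-Rachford splitting]\label{alg:DR}
Given $z^0\in\hilbert$, $\gamma>0$, and $\alpha>0$, iterate
\[
z^{k+1}=(1-\alpha)z^k+\alpha R_{\gamma g}R_{\gamma f}z^k.
\]
\end{alg}

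\section{Linear convergence rates}

In this section, we prove upper bounds for Algorithm~\ref{alg:DR}
applied to
\begin{align}
\text{minimize}\quad f(x)+g(x)
\label{eq:prob}
\end{align}
under the following assumption.

\begin{ass}\label{ass:prob}~
\begin{enumerate}[(i)]
\item $f\in\F_{\sigma_f,\beta_f}$ and $g\in\F_{\sigma_g,\beta_g}$.
\item $\sigma_f+\sigma_g>0$ and $\min(\beta_f,\beta_g)<\infty$.
\item The step size is \emph{admissible}, meaning that $\gamma>0$ and
$1+\gamma\min(\sigma_f,\sigma_g)>0$.
\end{enumerate}
\end{ass}

Put $\partial f=\partial(f-\frac{\sigma_f}2\|\cdot\|^2)+\sigma_f\id$,
and likewise for $g$. The fixed-points of $R_{\gamma g}R_{\gamma f}$ are
the points $x+\gamma y$ with $y\in\partial f(x)\cap(-\partial g(x))$.
Since $f+g$ is strongly convex and one term is differentiable, there is
exactly one such pair $(x,y)$, and $x$ solves \eqref{eq:prob}. We denote
the fixed-point by $\bar z$. The solution is $\prox_{\gamma f}(\bar z)$,
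so the Lipschitz continuity of $\prox_{\gamma f}$ transfers all upper
bounds to the primal iterates.

Let $a_f=\psi(\gamma\beta_f)$ and $b_f=\psi(\gamma\sigma_f)$, define
$a_g$ and $b_g$ in the same way, and set
\[
\W=\{a_fa_g,\ a_fb_g,\ b_fa_g,\ b_fb_g\},\qquad
L=\max_{w\in\W}|w|,\qquad c=|1-\alpha|,\qquad d=\alpha L.
\]
By \eqref{eq:psi}, all elements of $\W$ are smaller than one. The number
in \eqref{eq:rq} is $\rhoq=\max_{w\in\W}|1-\alpha+\alpha w|\leq c+d$.
Since $R_{\gamma g}R_{\gamma f}$ is $L$-Lipschitz, the triangle
inequality argument of \cite{GB} gives
\begin{align}
\|z^{k+1}-\bar z\|\leq(c+d)\|z^k-\bar z\|.
\label{eq:triangle}
\end{align}
The task is to improve on this when $\rhoq<c+d$. We use two lemmas. The
first normalizes the iteration.

\begin{lem}\label{lem:normal}
Suppose that Assumption~\ref{ass:prob} holds and $\rhoq<c+d$. Then
$c,d>0$, and $e^k=z^k-\bar z$ satisfies
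\begin{align}
e^{k+1}=\operatorname{sign}(1-\alpha)\,(ce^k-dBAe^k),
\label{eq:normal}
\end{align}
where $A\in\G[-s_f,1]$, $B\in\G[-s_g,1]$, and $A0=B0=0$. The numbers
$s_f,s_g\in[-1,1]$ depend only on $\gamma$ and the curvature bounds, and
\begin{align}
\rhoq=\max\{|c-dw|:w\in\{1,-s_f,-s_g,s_fs_g\}\}.
\label{eq:rqnormal}
\end{align}
Conversely, every such pair $A,B$ arises from functions that satisfy
Assumption~\ref{ass:prob} and have $\bar z=0$.
\end{lem}
\begin{pf}
Let $\ell_f$ be an endpoint of $[a_f,b_f]$ of largest modulus, choose
$\ell_g$ likewise, and put $\ell=\ell_f\ell_g\in\W$. Then $|\ell|=L$.
If $(1-\alpha)\ell\geq0$, we would have $\rhoq=c+d$. Hence
$(1-\alpha)\ell<0$. Write the other endpoints as $-s_f\ell_f$ and
$-s_g\ell_g$, which gives \eqref{eq:rqnormal}. Define
\[
Ae=\frac{R_{\gamma f}(\bar z+e)-R_{\gamma f}\bar z}{\ell_f},\qquad
By=\frac{R_{\gamma g}(R_{\gamma f}\bar z+\ell_fy)-\bar z}{\ell}.
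\]
These operators lie in the stated classes by Proposition~\ref{prp:refl},
and $e^{k+1}=(1-\alpha)e^k+\alpha\ell BAe^k$. This is
\eqref{eq:normal}. For the converse, Proposition~\ref{prp:refl} provides
$f$ and $g$ with $R_{\gamma f}=\ell_fA$ and
$R_{\gamma g}=\ell B(\cdot/\ell_f)$.
\end{pf}

The second lemma is purely algebraic. Its right-hand side contains a
single product between consecutive steps, which convexity will control.

\begin{lem}\label{lem:key}
Let $0<s<1$, $d>0$, and $2\rho\geq d(1+s)$. Put
\[
Q(p,q)=\|p+q\|^2-(1-s)\|p\|^2,\qquad
\chi=\rho+\frac{ds(1+s)}{1-s}.
\]
Let $p,q,v,p^+,q^+\in\hilbert$, $e=p+q$, and $y=q-sp$. If
\[
\ip{y-v}{v+sy}\geq0\qquad\text{and}\qquad p^++q^+=\rho e-d(v+se),
\]
then
\begin{align}
\rho^2Q(p,q)-Q(p^+,q^+)\geq
2\rho(1-s)\big(\chi\ip pq-\ip{p}{q^+}\big).
\label{eq:key}
\end{align}
\end{lem}
\begin{pf}
Let $x=v+se$ and $e^+=p^++q^+=\rho e-dx$. Then $y-v=(1+s)q-x$ and
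$v+sy=x-s(1+s)p$. Expand the assumed inequality, divide by $1+s$, and
use $q+sp=e-(1-s)p$ to get
\[
\ip ex\geq(1-s)\ip px+\frac{\|x\|^2}{1+s}+s(1+s)\ip pq.
\]
Since $2\rho d/(1+s)\geq d^2$, it follows that
\begin{align*}
\rho^2\|e\|^2-\|e^+\|^2&=2\rho d\ip ex-d^2\|x\|^2\\
&\geq2\rho(1-s)\ip{p}{dx}+2\rho ds(1+s)\ip pq.
\end{align*}
Now insert $dx=(\rho p-p^+)+(\rho q-q^+)$ and use
\[
2\rho\ip{p}{\rho p-p^+}=\rho^2\|p\|^2-\|p^+\|^2+\|\rho p-p^+\|^2.
\]
Dropping the last square gives \eqref{eq:key}.
\end{pf}

The threshold in our results is
\begin{align}
\rho_0=|1-\alpha|+\frac{\alpha L}{1+\omega L},\qquad
\omega=\begin{cases}2,&0<\alpha\leq1,\\
2\alpha/(3-\alpha),&1<\alpha<2.\end{cases}
\label{eq:r0}
\end{align}

\begin{thm}\label{thm:upper}
Suppose that Assumption~\ref{ass:prob} holds, that $\alpha\in(0,2)$, and
that $\rho:=\max(\rhoq,\rho_0)<1$. Let $s=(\rho-c)/d$, with $s=1$ if
$d=0$, so that $1/(1+\omega L)\leq s\leq1$. Then
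\[
\|z^k-\bar z\|\leq C\rho^k\|z^0-\bar z\|\qquad\text{for all }k\geq0,
\]
where $C=s^{-1/2}$ if $\alpha\leq1$ or $s=1$, and
$C=s^{-1/2}\alpha(1+L)/(1-\rho)$ otherwise.
\end{thm}
\begin{pf}
For $s=1$, the claim is \eqref{eq:triangle}. Let $s<1$, so that
Lemma~\ref{lem:normal} applies. Since $\rho=c+ds\geq\rhoq$, equation
\eqref{eq:rqnormal} gives $s\geq\max(s_f,s_g)$ and $\rho\geq d-c$.
Therefore $A,B\in\G[-s,1]$ and $2\rho\geq d(1+s)$. Also,
$s/(1-s)\geq1/(\omega L)$, so
\begin{align}
\chi=c+\frac{2ds}{1-s}\geq c+\frac{2\alpha}{\omega}
=\begin{cases}1,&\alpha<1,\\2,&\alpha>1.\end{cases}
\label{eq:chi}
\end{align}

The operator $(\id-A)/(1+s)$ lies in $\G[0,1]$, so it equals $\prox_h$
for some $h\in\Gamma_0(\hilbert)$. It vanishes at the origin, so
$0\in\partial h(0)$. We normalize $h(0)=0$, which makes $h$ and $h^*$
nonnegative. Set
\[
p^k=\prox_h(e^k),\qquad q^k=e^k-p^k,\qquad
y^k=Ae^k=q^k-sp^k,\qquad v^k=By^k.
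\]

\subsubsection*{Case (i): $\alpha<1$}
By \eqref{eq:normal}, $e^{k+1}=\rho e^k-d(v^k+se^k)$. By
Proposition~\ref{prp:facts}(iii) and $B0=0$, we have
$\ip{y^k-v^k}{v^k+sy^k}\geq0$. Hence Lemma~\ref{lem:key} applies. Put
$Q_k=Q(p^k,q^k)$ and $D_k=h^*(q^k)$. Since
$h(p^k)+h^*(q^k)=\ip{p^k}{q^k}$,
\begin{align}
0\leq D_k\leq\ip{p^k}{q^k}.
\label{eq:Dbound}
\end{align}
From $\chi\geq1$ and $p^k\in\partial h^*(q^k)$, we get
\[
\chi\ip{p^k}{q^k}-\ip{p^k}{q^{k+1}}\geq\ip{p^k}{q^k-q^{k+1}}
\geq D_k-D_{k+1}.
\]
Thus \eqref{eq:key} gives
\begin{align}
\rho^2Q_k-Q_{k+1}\geq2\rho(1-s)(D_k-D_{k+1}).
\label{eq:QD}
\end{align}
Define $V_k=Q_k-2\rho(1-s)D_k$. Then
\[
\rho^2V_k-V_{k+1}\geq2\rho(1-s)(1-\rho^2)D_k\geq0,
\]
while \eqref{eq:Dbound} and $\rho<1$ give
\[
\|e^k\|^2\geq V_k\geq
\|e^k\|^2-(1-s)\big(\|p^k\|^2+2\ip{p^k}{q^k}\big)\geq s\|e^k\|^2.
\]
Consequently $s\|e^k\|^2\leq\rho^{2k}\|e^0\|^2$.

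\subsubsection*{Case (ii): $\alpha>1$}
The sign in \eqref{eq:normal} is now negative, and we work with
differences $\Delta x^k=x^{k+1}-x^k$. By
Proposition~\ref{prp:facts}(iii), Lemma~\ref{lem:key} applies to
\[
(p,q,v)=(\Delta p^k,\Delta q^k,\Delta v^k),\qquad
(p^+,q^+)=-(\Delta p^{k+1},\Delta q^{k+1}).
\]
The Fenchel-Young gaps $H_{i,j}=h(p^i)+h^*(q^j)-\ip{p^i}{q^j}$ are
nonnegative and vanish for $i=j$. Expanding the inner products gives
\begin{align*}
\ip{\Delta p^k}{\Delta q^k}&=H_{k,k+1}+H_{k+1,k},\\
\ip{\Delta p^k}{\Delta q^{k+1}}&=H_{k,k+2}-H_{k,k+1}-H_{k+1,k+2}.
\end{align*}
Let $D_k=H_{k,k+1}$. Then $0\leq D_k\leq\ip{\Delta p^k}{\Delta q^k}$,
and $\chi\geq2$ implies
\[
\chi\ip{\Delta p^k}{\Delta q^k}+\ip{\Delta p^k}{\Delta q^{k+1}}
\geq D_k-D_{k+1}.
\]
As $Q$ is even, \eqref{eq:QD} holds with $Q_k=Q(\Delta p^k,\Delta q^k)$.
The remainder of Case~(i), applied to the differences, yields
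$\|\Delta z^k\|\leq s^{-1/2}\rho^k\|\Delta z^0\|$. So $z^k$ converges,
and its limit is the unique fixed-point $\bar z$. Summing the tail and
using $\|\Delta z^0\|\leq\alpha(1+L)\|z^0-\bar z\|$ completes the proof.
\end{pf}

\begin{rem}\label{rem:threshold}
If $\sigma_f,\sigma_g\geq0$, then $L\leq1$. For $\alpha\leq1$ this gives
$\rho_0\leq1-2\alpha/3$ and $C\leq\sqrt3$. For $\alpha>1$ it gives
$\rho_0\leq(5\alpha-3)/(\alpha+3)$.

For $\alpha\leq3/2$, the condition $\rhoq<1$ alone implies $\rho<1$,
also without convexity. Indeed, $\rho_0\leq1-\alpha/2$ if $\alpha\leq1$.
If $1<\alpha\leq3/2$, then $\rhoq<1$ forces $L<1$, and so
$\rho_0<(5\alpha-3)/(\alpha+3)\leq1$.
\end{rem}

The threshold can be dropped under a mild local condition. We call
$\prox_{\gamma f}$ \emph{semidifferentiable} at $\bar z$ if
\[
\prox_{\gamma f}(\bar z+e)=\prox_{\gamma f}(\bar z)+S(e)+o(\|e\|)
\]
for a positively homogeneous, possibly nonlinear, map $S$. For Lipschitz
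maps in finite dimensions, this is the same as directional
differentiability \cite{Shapiro}. It therefore holds on $\reals^n$ if
$f$ is semialgebraic or twice continuously differentiable. In contrast
to local analyses by linearization, such as \cite{LFP}, the next result
needs no nondegeneracy condition and no further assumption on $g$.

\begin{thm}\label{thm:semi}
Suppose that Assumption~\ref{ass:prob} holds, that $\alpha\in(0,1]$,
that $\rhoq<1$, and that $\prox_{\gamma f}$ is semidifferentiable at
$\bar z$. Then $\limsup_k\|z^k-\bar z\|^{1/k}\leq\rhoq$ for every $z^0$.
\end{thm}
\begin{pf}
By \eqref{eq:triangle}, we may assume $\rhoq<c+d$ and use
Lemma~\ref{lem:normal}. Theorem~\ref{thm:upper} and
Remark~\ref{rem:threshold} give $e^k\to0$. We have $Ae=A_0e+o(\|e\|)$
with $A_0$ positively homogeneous. The maps
$t^{-1}A(t\,\cdot)\in\G[-s_f,1]$ converge pointwise to $A_0$ as
$t\downarrow0$, and their line integrals converge by dominated
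convergence. Hence $A_0\in\G[-s_f,1]$. Since $B$ is nonexpansive,
\begin{align}
e^{k+1}=Te^k+o(\|e^k\|),\qquad T=c\,\id-dBA_0.
\label{eq:pert}
\end{align}

We first reduce to the situation
\begin{align}
A_0,B\in\G[-s_0,1],\quad 0\leq s_0<1,\quad d>0,\quad
\rhoq=\max(c+ds_0,\,d-c).
\label{eq:red}
\end{align}
If $\max(s_f,s_g)\geq0$, this holds with $s_0=\max(s_f,s_g)$ by
\eqref{eq:rqnormal}. Otherwise, let $\nu=s_fs_g\in(0,1]$, so that
$\rhoq=\max(c-d\nu,d-c)$. If $\nu=1$, then $A=B=\id$ and the claim is
immediate. If $\nu<1$, Proposition~\ref{prp:facts}(i) gives
$\nu A_0^{-1}\in\G[\nu,|s_g|]$, and hence
\[
B'=(B-\nu A_0^{-1})/(1-\nu)\in\G[0,1].
\]
Replacing $(c,d,B)$ by $(c-d\nu,\,d(1-\nu),\,B')$ leaves $T$ unchanged
and gives \eqref{eq:red} with $s_0=0$.

If now $c\leq0$, then $\|Te\|\leq(d-c)\|e\|\leq\rhoq\|e\|$, and
\eqref{eq:pert} proves the claim. If $c>0$, take any
$\rho\in(\rhoq,c+d)$ and let $s=(\rho-c)/d\in(s_0,1)$. Then
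$2\rho\geq d(1+s)$. Write $(\id-A_0)/(1+s)=\prox_h$ with $h(0)=0$. For
$e\in\hilbert$, let $p=\prox_h(e)$ and $q=e-p$, and define $p^+,q^+$ in
the same way from $Te$. Homogeneity gives $tq\in\partial h(tp)$ for all
$t\geq0$. Integrating along the ray shows that
$h(tp)=\frac{t^2}2\ip pq$ and $h^*(q)=\frac12\ip pq\geq0$. Therefore
\[
2\rho\ip{p}{q^+}\leq2h(\rho p)+2h^*(q^+)=\rho^2\ip pq+\ip{p^+}{q^+}.
\]
Together with \eqref{eq:key} and $\chi\geq\rho$, this shows that
\[
V(e)=Q(p,q)-(1-s)\ip pq=\|e\|^2-(1-s)\ip{\prox_h(e)}{e}
\]
satisfies $V(Te)\leq\rho^2V(e)$. Nonexpansiveness of $\prox_h$ gives
$V(e)\geq s\|e\|^2$ and $|V(e)-V(e')|\leq2(\|e\|+\|e'\|)\|e-e'\|$. By
\eqref{eq:pert}, $V(e^{k+1})\leq(\rho^2+o(1))V(e^k)$. It remains to let
$\rho\downarrow\rhoq$.
\end{pf}

\section{Tightness of rate bounds}

Fix the four curvature bounds and the algorithm parameters, and let
\[
E_k=\sup\frac{\|z^k-\bar z\|}{\|z^0-\bar z\|},\qquad
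\rhow=\lim_{k\to\infty}E_k^{1/k}.
\]
The supremum is over all spaces $\hilbert$, all $f$ and $g$ that satisfy
Assumption~\ref{ass:prob}, and all $z^0\neq\bar z$. The limit exists
because $E_{j+k}\leq E_jE_k$. We call $\rhow$ the \emph{worst-case
rate}. Any one-step contraction factor that is valid for the whole class
is at least $E_1$.

\subsection{Primal Douglas-Rachford splitting}

The lower bound uses quadratic and indicator functions, as in
\cite{G15,GB}. Together with Theorem~\ref{thm:upper}, it gives our main
result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:prob}, $E_k\geq\rhoq^k$ for all $\alpha>0$ and
$k\geq1$. If $\alpha\in(0,2)$ and $\rho_0\leq\rhoq<1$, then
\[
\rhoq^k\leq E_k\leq C\rhoq^k
\]
with $C$ from Theorem~\ref{thm:upper}. In particular, $\rhow=\rhoq$, and
this rate is attained by a problem on the real line.
\end{thm}
\begin{pf}
Let $(\lambda,\mu)$ attain the maximum in \eqref{eq:rq}. Take
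$f(x)=\frac\lambda2x^2$ and $g(x)=\frac\mu2x^2$, where an infinite
coefficient stands for $\iota_{\{0\}}$. Then $\bar z=0$,
$R_{\gamma f}=\psi(\gamma\lambda)\id$, and
$R_{\gamma g}=\psi(\gamma\mu)\id$, so $|z^k|=\rhoq^k|z^0|$. The upper
bound is Theorem~\ref{thm:upper}.
\end{pf}

The same example shows that Theorem~\ref{thm:semi} is tight. For
$\sigma_g=0$ and $\beta_g=\infty$, the set $\W$ is symmetric about zero
and $L=\delta$. Then $\rhoq=c+d\geq\rho_0$ and $C=1$, so
Theorem~\ref{thm:main} reduces to the tightness of \eqref{eq:old}. The
next corollary moves one of the two regularity properties to the other
function.

\begin{cor}\label{cor:split}
Let one function range over $\F_{\sigma,\infty}$ and the other over
$\F_{0,\beta}$, where $\sigma>0$, $\beta<\infty$, and
$\kappa=\beta/\sigma\geq4$. Then, for all $\gamma>0$ and $\alpha>0$,
\[
\rhow=\max(1-\alpha+\alpha\delta,\ 2\alpha-1)\qquad\text{and}\qquad
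\rhow^k\leq E_k\leq\sqrt3\,\rhow^k,
\]
with $\delta$ as in \eqref{eq:old}. The unique optimal parameters and
the optimal rate are
\[
\gamma=\frac1{\sqrt{\sigma\beta}},\qquad
\alpha=\frac{\sqrt\kappa+1}{\sqrt\kappa+2},\qquad
\rhow=\frac{\sqrt\kappa}{\sqrt\kappa+2}.
\]
\end{cor}
\begin{pf}
Here $\W=\{-1,\psi(\gamma\sigma),-\psi(\gamma\beta),
\psi(\gamma\sigma)\psi(\gamma\beta)\}$. Its extreme elements are $-1$
and $\delta$, so $L=1$ and $\rhoq$ is the stated maximum. The number
$\delta$ is uniquely minimized at $\gamma=1/\sqrt{\sigma\beta}$, where
it equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)\geq1/3$. For $\alpha<1$, we
thus have $\rho_0=1-2\alpha/3\leq\rhoq<1$, and Theorem~\ref{thm:main}
applies. For $\alpha\geq1$, we have $\rhoq=c+d$ and use
\eqref{eq:triangle}. For fixed $\delta$, the best $\alpha$ is
$2/(3-\delta)$. It gives the rate $(1+\delta)/(3-\delta)$, which
increases with $\delta$.
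\end{pf}

To optimize the parameters for general classes, suppose that the
curvature intervals overlap:
\begin{align}
\max(\sigma_f,\sigma_g)<\min(\beta_f,\beta_g).
\label{eq:overlap}
\end{align}
We then call an admissible step size \emph{balanced} if
$a_fa_g=b_fb_g$, and denote this common value by $u$. For
$\sigma_f,\sigma_g\geq0$, solving this equation by means of
\eqref{eq:psi} gives the balanced step size
\[
\gamma_\star=\left(
\frac{\beta_f^{-1}(1-\sigma_g/\beta_g)+\beta_g^{-1}(1-\sigma_f/\beta_f)}
{\sigma_f(1-\sigma_g/\beta_g)+\sigma_g(1-\sigma_f/\beta_f)}\right)^{1/2}.
\]
By \eqref{eq:overlap}, the intervals $(a_f,b_f)$ and $(a_g,b_g)$ have a
common point. So one of $a_fa_g$ and $b_fb_g$ is positive, and $u>0$ at
a balanced step size. The two products can then be equal only if
$a_f,a_g<0<b_f,b_g$. Hence $\W=\{u,-L,-u^2/L\}$ with $u\leq L$. We put
\[
\alpha_\star=\frac2{2+L-u}\leq1.
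\]
For $\alpha\leq\alpha_\star$ we have $\rhoq=1-\alpha+\alpha u$, and the
condition $\rhoq\geq\rho_0$ reads $u\geq L/(1+2L)$.

\begin{cor}\label{cor:opt}
Suppose that \eqref{eq:overlap} holds, that $\gamma_\star$ is balanced,
and that $u\geq L/(1+2L)$ at this step size. Then
$(\gamma_\star,\alpha_\star)$ minimizes $\rhow$ over all admissible
$\gamma$ and all $\alpha>0$. The optimal rate is $(L+u)/(2+L-u)$.
\end{cor}
\begin{pf}
By Theorem~\ref{thm:main}, this is the rate at
$(\gamma_\star,\alpha_\star)$. For arbitrary parameters and
$w,w'\in\W$, we have $\alpha(1-w)\leq1+\rhoq$ and
$\alpha(1-w')\geq1-\rhoq$. Therefore
\[
\rhow\geq\rhoq\geq\frac{K-1}{K+1},\qquad K=\frac{1-w}{1-w'}.
\]
Every endpoint $x=\psi(\gamma\lambda)$ satisfies
$\gamma\,\partial_\gamma x=-(1-x^2)/2$. For a product $xy\in\W$, this
gives $\gamma\,\partial_\gamma\log(1-xy)=(x+y)/2$. Let $w$ be the
product that equals $-L$ at $\gamma_\star$. Then $K$ is nonincreasing in
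$\gamma$ for $w'=b_fb_g$ and nondecreasing for $w'=a_fa_g$. Use the
first choice if $\gamma\leq\gamma_\star$ and the second otherwise. In
both cases $K$ is at least its value $(1+L)/(1-u)$ at $\gamma_\star$,
which proves the claim.
\end{pf}

\subsection{Comparison with one-step contraction factors}

We next show that these rates cannot be obtained from one-step
contraction. The following lemma expresses the disc geometry of scaled
relative graphs \cite{RHY}.

\begin{lem}\label{lem:disc}
If $\xi_f,\xi_g\in\mathbf{C}$ lie in the closed discs with diameters
$[a_f,b_f]$ and $[a_g,b_g]$, then
$E_1\geq|1-\alpha+\alpha\xi_f\xi_g|$.
\end{lem}
\begin{pf}
For real $m$, the map $z\mapsto mz+\nu z^*$, with $z^*$ the complex
conjugate, is symmetric on $\reals^2$ with eigenvalues $m\pm|\nu|$. Take
$m=(a+b)/2$. Given a vector $z$ and a point $\xi$ in the disc with
diameter $[a,b]$, we can choose $\nu$ with $|\nu|=|\xi-m|$ so that $z$
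is mapped to $\xi z$. This map lies in $\G[a,b]$. By
Proposition~\ref{prp:refl}, there are thus linear reflected proximal
operators with $R_{\gamma f}1=\xi_f$ and
$R_{\gamma g}\xi_f=\xi_g\xi_f$. Start at $z^0=1$.
\end{pf}

Several examples below use the following setting.

\begin{ass}\label{ass:bal}
Condition \eqref{eq:overlap} holds, the step size is balanced,
$s:=u/L<1$, and $0<\alpha\leq\alpha_\star$.
\end{ass}

In this setting $\alpha<1$, $\rhoq=c+ds<1$, and $d(1-s)\leq2c$.
Lemma~\ref{lem:normal} holds with $s_f=s_g=s$. We will use that every
$\xi\in\mathbf{C}$ satisfies
\begin{align}
|c-d\xi^2|^2=(c+d|\xi|^2)^2-4cd(\re\xi)^2.
\label{eq:xi}
\end{align}

\begin{prp}\label{prp:onestep}
Under Assumption~\ref{ass:bal},
$E_1\geq\rhoq\big(1-d(1-s)^2/(4c)\big)^{-1/2}>\rhoq$.
\end{prp}
\begin{pf}
Let $\xi$ lie on the circle with diameter $[-s,1]$, so that
$|\xi|^2=s+(1-s)x$ with $x=\re\xi$. Lemma~\ref{lem:disc} with
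$\xi_f=\ell_f\xi$ and $\xi_g=\ell_g\xi$, followed by \eqref{eq:xi},
gives
\[
E_1^2\geq(\rhoq+d(1-s)x)^2-4cdx^2.
\]
Insert $x=(1-s)\rhoq/(4c-d(1-s)^2)$. This number lies in $(0,1)$ because
$(1-s)(c+d)\leq3c$.
\end{pf}

At the optimal parameters in Corollary~\ref{cor:split}, this gives
$E_1\geq\rhow\sqrt{1+1/\sqrt\kappa}$. At all other parameters, $E_1\geq
\rhoq$ already exceeds the optimal rate. So no contraction factor,
including the tight one in \cite{RTBG}, attains that rate. With a weakly
convex term, the loss can be of polynomial order.

\begin{prp}\label{prp:gap}
Let $0<\epsilon\leq1/3$, and let $f$ and $g$ range over
$\F_{1+\epsilon,\infty}$ and $\F_{-1,1/\epsilon}$. Then
$\rhow\leq1-\epsilon/4$ for $\gamma=1/4$ and $\alpha=1/2$. In contrast,
$E_1\geq1-6\epsilon^{4/3}$ for all admissible $\gamma$ and all
$\alpha>0$.
\end{prp}
\begin{pf}
For $\gamma=1/4$ and $\alpha=1/2$, we find $L=5/3$, $\rho_0=9/13$, and
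$\rhoq=1-4\epsilon/(15+3\epsilon)\geq11/12$. Theorem~\ref{thm:main}
gives the first claim.

For the second, note that admissible step sizes satisfy $\gamma<1$, and
assume $E_1<1$. Since $\rhoq\leq E_1$, the product $a_fb_g$ forces
$\alpha<1-\gamma$. The product $b_fb_g$ and \eqref{eq:psi} then give
$E_1\geq1-2\gamma\epsilon$. It suffices to show that
$\gamma^3<16\epsilon$.

Suppose not. Let $m=\gamma-\epsilon/\gamma\geq\gamma/2$ and $Y=-m+i$.
The point $Y$ lies in the disc with diameter
$[-\gamma,\gamma/\epsilon]$, because
$(\gamma-m)(\gamma/\epsilon+m)\geq1$. Let $X$ vary over the line
$\re X=\gamma(1+\epsilon)$. The M\"obius map $\psi$ sends $X$ and $Y$
into the discs of Lemma~\ref{lem:disc}. For $w=\psi(X)\psi(Y)$, equation
\eqref{eq:psi} gives
\[
\frac2{1-w}=1+Y+\frac{N}{X+Y},\qquad N=1-Y^2=2-m^2+2im.
\]
Put $n=\re(X+Y)=\gamma\epsilon+\epsilon/\gamma\leq2\epsilon/\gamma$. The
point $1/(X+Y)$ traces the circle with diameter $[0,1/n]$, except for
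the origin. Since $|N|=\sqrt{4+m^4}\geq2$, some $X$ satisfies
\[
\re\frac N{X+Y}=\frac{\re N-|N|}{2n}\leq-\frac{m^2}{2n}
\leq-\frac{\gamma^3}{16\epsilon}\leq-1.
\]
For this $X$ we have $\re(2/(1-w))<0$, and hence $\re w>1$.
Lemma~\ref{lem:disc} gives $E_1>1$, a contradiction.
\end{pf}

\subsection{The constant and the threshold}

At balanced step sizes, the constant in Theorem~\ref{thm:main} is also
optimal.

\begin{prp}\label{prp:const}
If Assumption~\ref{ass:bal} holds and $u\geq L/(1+2L)$, then
$E_k/\rhoq^k\to s^{-1/2}=C$.
\end{prp}
\begin{pf}
Only the lower bound needs proof. In Lemma~\ref{lem:normal}, take
$A=\operatorname{diag}(1,-s)$. Rotate $\operatorname{diag}(-s,1)$
slightly to get a symmetric matrix $B$ with off-diagonal entries
$\epsilon$. Its diagonal changes by $O(\epsilon^2)$, so
\[
c\,\id-dBA=\rhoq\id-d\epsilon J+O(\epsilon^2),\qquad
J=\begin{pmatrix}0&-s\\1&0\end{pmatrix},\qquad J^2=-s\,\id.
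\]
Choose $\epsilon=\pi\rhoq/(2kd\sqrt s)$. Then
$\rhoq^{-k}(c\,\id-dBA)^k$ tends to
$\exp(-\frac\pi2J/\sqrt s)=-J/\sqrt s$, which has norm $s^{-1/2}$.
\end{pf}

Finally, Theorem~\ref{thm:main} is false without a threshold. We show
this by interpolating a contracting spiral, a device that Pokutta and
Stellato \cite{PS} use for Nesterov's method.

\begin{prp}\label{prp:spiral}
Suppose that Assumption~\ref{ass:bal} holds and
$2u(L+u)<(L-u)(1-u)$. Then there are a problem on $\reals^2$, a starting
point, and a number $r>\rhoq$ such that $\|z^k-\bar z\|=r^k$ for all
$k$.
\end{prp}
\begin{pf}
Write $\rho=\rhoq$ and $b=2ds(1+s)/\rho$. Since $1-\rho=\alpha(1-u)$,
the hypothesis says that $b\rho<(1-s)(1-\rho)$. Choose $a\in(0,1-s)$
with $b\rho<a(1-\rho)<b$. For a sufficiently small $\eta\in(0,a)$, the
convex function
\[
\Phi(m)=(a-\eta)\rho^{-m}+\eta\rho^m-a-bm
\]
has $\Phi(0)=0$ and $\Phi(\pm1)>0$. Hence $\Phi(m)>0$ for all integers
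$m\neq0$.

For small $x>0$, define $\xi=x+iy$ by $y>0$ and $|\xi|^2=s+(1-s-a)x$.
Let $\lambda=c-d\xi^2=re^{it}$ with $|t|<\pi$. By \eqref{eq:xi},
$\rho<r<1$ for small $x$. As $x\to0$, we have $r\to\rho$,
$y\to\sqrt s$, and $t/x\to-2d\sqrt s/\rho$. Therefore
\[
G_x(m):=a\cos(mt)-(1+s)y\sin(mt)/x\ \to\ a+bm,
\]
and $|G_x(m)|\leq M(1+|m|)$ for a constant $M$ independent of $m$ and of
small $x$. We claim that, for small $x$,
\begin{align}
G_x(m)\leq(a-\eta)r^{-m}+\eta r^m\qquad\text{for all integers }m.
\label{eq:interp}
\end{align}
Equality holds at $m=0$. The right-hand side grows exponentially in
$|m|$, uniformly for small $x$, which settles all $m$ outside a fixed
finite set. The remaining $m$ follow from $\Phi(m)>0$ and continuity.

Fix such an $x$, let $\nu=x/(1+s)^2$, and set
\[
p_j=\frac{1-\xi}{1+s}\lambda^j,\qquad
q_j=\frac{\xi+s}{1+s}\lambda^j,\qquad j\geq0.
\]
Since $(1-\bar\xi)(\xi+s)=ax+i(1+s)y$, inequality \eqref{eq:interp}
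gives
\[
\ip{p_j}{q_k}=\nu r^{j+k}G_x(k-j)
\leq\nu(a-\eta)r^{2j}+\nu\eta r^{2k},
\]
with equality for $j=k$. Define the convex function
$h(p)=\sup_{k\geq0}\{\ip p{q_k}-\nu\eta r^{2k}\}$. At $p_j$, the
supremum is attained by $k=j$. Thus $q_j\in\partial h(p_j)$ and
$\prox_h(\lambda^j)=p_j$.

The operator $A=\id-(1+s)\prox_h$ lies in $\G[-s,1]$ and satisfies
$A\lambda^j=\xi\lambda^j$. By continuity, $A0=0$. The operator
$B=\xi A(\cdot/\xi)$ lies in the same class, and
$BA\lambda^j=\xi^2\lambda^j$. By Lemma~\ref{lem:normal}, the
corresponding problem has $\bar z=0$ and iterates $z^k=\lambda^k$.
\end{pf}

\begin{rem}
For the class in Corollary~\ref{cor:split} and
$\gamma=1/\sqrt{\sigma\beta}$, Proposition~\ref{prp:spiral} applies when
$1<\kappa<(3+\sqrt5)/2\approx2.62$. So the number $4$ in that corollary
cannot be replaced by one below $(3+\sqrt5)/2$. We do not claim that
$4$, or $\rho_0$ in general, is the smallest valid threshold.
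\end{rem}

\subsection{Dual Douglas-Rachford splitting (ADMM)}

Consider the problem of minimizing $f(x)+g(\mathcal Ax)$, where
$\mathcal A$ is a bounded linear operator between Hilbert spaces.
Relaxed ADMM with penalty $\gamma$ is Algorithm~\ref{alg:DR} applied to
the dual functions $\hat f=f^*\circ(-\mathcal A^*)$ and $\hat g=g^*$,
and standard ADMM is the case $\alpha=1/2$ \cite{Gabay,EB}. Rates refer
to the sequence $z^k$ of this dual iteration. The order of the two
functions is immaterial, since $\rhoq$, $\rho_0$, and $C$ are symmetric
in them.

\begin{cor}\label{cor:admm}
Consider all problems with $f\in\F_{\sigma_f,\beta_f}$,
$g\in\F_{\sigma_g,\beta_g}$, and
$\theta\|y\|\leq\|\mathcal A^*y\|\leq\zeta\|y\|$ for all $y$. Assume
$\sigma_f,\beta_g>0$, $\sigma_g\geq0$, $0\leq\theta\leq\zeta$, and
$\theta^2/\beta_f+1/\beta_g>0$. Compute $\rhoq$ and $\rho_0$ from the
curvature intervals
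\[
[\theta^2/\beta_f,\ \zeta^2/\sigma_f]\qquad\text{and}\qquad
[1/\beta_g,\ 1/\sigma_g].
\]
If $\alpha\in(0,2)$ and $\rho_0\leq\rhoq<1$, then the worst-case rate of
relaxed ADMM on this class is $\rhoq$.
\end{cor}
\begin{pf}
By Proposition~\ref{prp:facts}(i) and the bounds on $\mathcal A^*$, the
functions $\hat f$ and $\hat g$ have curvature in the stated intervals.
Theorem~\ref{thm:upper} gives the upper bound. On the real line, the
choices $(f,\mathcal A)=(\frac{\beta_f}2x^2,\theta)$ and
$(\frac{\sigma_f}2x^2,\zeta)$ give the two extreme quadratics $\hat f$,
as in \cite[Section~4.2]{GB}. The choices $g=\frac{\beta_g}2x^2$ and
$g=\frac{\sigma_g}2x^2$ do the same for $\hat g$. So every example in
the proof of Theorem~\ref{thm:main} occurs as a dual problem.
\end{pf}

The value $\theta=0$ is allowed, so $\mathcal A$ need not be surjective,
as it must be in \cite{G15,GB}. For instance, let $f$ be
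$\sigma$-strongly convex, let $g$ be convex and $\beta$-smooth, and let
$\|\mathcal A\|\leq\zeta$ with $\kappa=\zeta^2\beta/\sigma\geq4$. Then
standard ADMM has, for every penalty $\gamma>0$, the exact worst-case
rate
\[
\max\left(\frac{\beta}{\beta+\gamma},\
\frac{\gamma\zeta^2}{\sigma+\gamma\zeta^2}\right).
\]
With optimal penalty and relaxation, the rate is
$\sqrt\kappa/(\sqrt\kappa+2)$.

\section{Conclusion}

Above an explicit threshold, four scalar problems determine the
worst-case linear rate of Douglas-Rachford splitting and ADMM under
curvature bounds on both functions. This extends the tightness theorems
of \cite{G15,GB}, gives optimal parameters in closed form, and yields
rates that one-step contraction factors cannot certify. For
$\alpha\leq1$, the formula holds without a threshold when
$\prox_{\gamma f}$ is semidifferentiable at the fixed-point. The exact
rate over all functions below the threshold remains open.

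\end{document}
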